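# Rigidity at infinity of the solution sets of strictly quasiconcave vector maximization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be the efficient or the weakly efficient solution set of a problem with $m$ continuous, strictly quasiconcave criteria on a closed convex subset of $R^n$. We ask whether one can tell from far away how the unbounded branches of $X$ are joined. Suppose that $X$ meets the boundary of a ball in a nonempty set $S$. We prove that $S$, together with the data of the problem in an arbitrarily small neighborhood of its closure, determines which points of $S$ are connected inside the ball. It also determines the number of components and the Čech cohomology of the part of $X$ in the ball. Among problems for which this part is locally contractible, such as linear fractional problems, it determines the homotopy type relative to $S$. Consequently, if $X$ is unbounded, no modification of the data on a bounded set that preserves strict quasiconcavity can merge or split its components. For strongly quasiconcave criteria, the solutions near the sphere and their objective values already determine the homotopy type, without any local contractibility assumption.

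**Keywords** Strictly quasiconcave vector maximization · Efficient solution set · Weakly efficient solution set · Unbounded component · Homotopy type

**Mathematics Subject Classification** 90C29 · 90C26 · 54C60

## 1 Introduction

We study the problem

$$(P)\qquad \max\{f(x)=(f_1(x),\dots,f_m(x)) : x\in D\},$$

in which $D\subset R^n$ is closed and convex and each $f_i$ is continuous and strictly quasiconcave on $D$. As in Hoa et al. (2007), a quasiconcave function $\varphi$ is called *strictly quasiconcave* if

$$\varphi(tx^1+(1-t)x^2)>\min\{\varphi(x^1),\varphi(x^2)\}\qquad(0<t<1)$$

whenever $\varphi(x^1)\ne\varphi(x^2)$. It is *strongly quasiconcave* if this inequality holds whenever $x^1\neq x^2$.

The relations $\le$ and $<$ between vectors are understood componentwise. The *efficient solution set* $E(P)$ consists of those $x\in D$ for which $z\in D$ and $f(z)\ge f(x)$ imply $f(z)=f(x)$. The *weakly efficient solution set* $E^w(P)$ consists of those $x\in D$ for which no $z\in D$ satisfies $f(z)>f(x)$. The latter set is closed, but the former need not be. If $D$ is a polyhedron and all $f_i$ are linear fractional, we speak of an *LFVO problem*.

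Throughout, $X$ stands for one of the sets $E(P)$ and $E^w(P)$. We call these the *efficient case* and the *weak case*. A second problem $(P')$ of the same form, with the same $n$ and $m$, has data $D',f'$. Its solution set of the same kind is $X'$, and all other objects attached to it also carry a prime. The two problems *agree on* an open set $O$ if $D\cap O=D'\cap O$ and $f=f'$ on this set.

We write $\chi(A)$ for the number of components of $A$, and $\check H^*(A)$ for its integral Čech cohomology ring. A *Kakutani map* $\Gamma:T\rightrightarrows A$, with $T$ a metric space and $A\subset R^n$, is an upper semicontinuous map whose values are nonempty compact convex subsets of $A$. Its graph is $\operatorname{gph}\Gamma$.

The following theorem is due to Benoist (1998) in the efficient case and to Warburton (1983) in the weak case.

**Theorem 1.1** *If $D$ is compact, then $X$ is connected.*

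For unbounded $D$ this fails (Choo and Atkins 1983), and an LFVO problem with $m$ criteria can have $m$ components (Hoa et al. 2005). By applying Theorem 1.1 to the intersection of $D$ with a ball or a box, Hoa et al. (2007) proved the next result.

**Theorem 1.2** *If $X$ is bounded, then it is connected. If $X$ is closed and $1<\chi(X)<\infty$, then every component of $X$ is unbounded.*

In the weak case, Hieu et al. (2025) replaced the finiteness assumption by conditions on the solution map of a scalarization. Analogues for monotone vector variational inequalities appear in Yen and Yao (2011) and Hieu (2018). For unbounded domains, see also Huy and Yen (2005) on contractibility and Hieu (2026) on connectedness in the weak case for convex polynomial data.

Theorem 1.2 says that every component can be seen from far away. It does not say which of the branches seen there belong to the same component. This leads to a question that we have not found in the literature. *Can two problems have the same unbounded branches, and the same data along them, while the branches are joined differently in the bounded part?*

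We show that they cannot, and that much more than the partition into components is determined. Let $S\subset A\cap A'$. We call the sets $A,A'\subset R^n$ *equivalent relative to $S$* if the following hold.

- **(E1)** There is a bijection between the components of $A$ and those of $A'$ which, for every $z\in S$, matches the two components containing $z$.
- **(E2)** There is an isomorphism $\check H^*(A')\to\check H^*(A)$ that commutes with restriction to $S$.
- **(E3)** If $A$ and $A'$ are locally contractible, then they are homotopy equivalent relative to $S$. That is, the maps and the homotopies can be chosen to fix $S$ pointwise.

Let $\Pi$ be a compact convex set with nonempty interior. We call $X\cap\partial\Pi$ the *trace* of $X$. Our main result, Theorem 4.2, states that $X\cap\Pi$ and $X'\cap\Pi$ are equivalent relative to $S$ under the following condition:

**(H)** *$X$ and $X'$ have the same nonempty trace $S$, and the two problems agree on some open set $O$ containing the closure of $S$.*

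Outside $O$, the data of the two problems may differ even on $\partial\Pi$. Neither closedness of $X$ nor finiteness of $\chi(X)$ is assumed. The proof constructs, from the data near the trace, a set $M\subset R^m$ with the same components and cohomology as $X\cap\Pi$.

Section 2 treats strongly quasiconcave criteria, for which less information suffices. The set $M$ is constructed in Sect. 3, and the general theorems are proved in Sect. 4. Section 5 contains an application to LFVO problems and two examples.

## 2 Problems with strongly quasiconcave criteria

The two lemmas of this section hold for every problem of the form $(P)$. The first is Lemma 2.1 of Hoa et al. (2007).

**Lemma 2.1** *If $x\in D$ is efficient (resp., weakly efficient) for $f$ on the intersection of $D$ with some ball centered at $x$, then $x\in E(P)$ (resp., $x\in E^w(P)$).*

Thus, replacing $D$ by its intersection with a closed ball does not change the solutions in the interior of that ball. When studying the solutions near a compact set, we may therefore assume that $D$ is compact.

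Let $D$ be compact and nonempty, and put $e=(1,\dots,1)\in R^m$. We use the max–min scalarization (see Pascoletti and Serafini 1984). For $u,y\in R^m$ let

$$g_u(x)=\min_i\,(f_i(x)-u_i),\qquad v(u)=\max_{x\in D}g_u(x),\qquad L(y)=\{x\in D: f(x)\ge y\}.$$

The function $v$ is continuous and nonincreasing, and $v(u+te)=v(u)-t$. The set of maximizers of $g_u$ on $D$ is

$$\Sigma(u)=L(u+v(u)e).$$

It does not change when a multiple of $e$ is added to $u$.

**Lemma 2.2** *Let $D$ be compact and nonempty.*

(a) *If $f(x^1)>y$ and $f(x^2)\ge y$, then $f>y$ on the half-open segment $[x^1,x^2)$. Hence every local maximizer of $g_u$ on a convex subset of $D$ is a global maximizer on that subset.*

(b) *$\Sigma:R^m\rightrightarrows E^w(P)$ is a Kakutani map. For $x\in E^w(P)$ we have $v(f(x))=0$ and $x\in\Sigma(f(x))$.*

(c) *If $x\in\Sigma(u)$, then $x\in\Sigma(u')$ for all $u'\in[u,f(x)]$.*

(d) *If $L(y)\ne\emptyset$, then $E(P)\cap L(y)$ is nonempty and connected.*

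*Proof* (a) For each $i$, use quasiconcavity if $f_i(x^2)>y_i$, and strict quasiconcavity otherwise. For the second assertion take $y=u+g_u(x^2)e$.

(b) The map $\Sigma$ has a closed graph and nonempty convex values in the compact set $D$. If $f(z)>f(x)$, then $g_u(z)>g_u(x)$, so $\Sigma(u)\subset E^w(P)$. Weak efficiency of $x$ means that $g_{f(x)}\le0$ on $D$, while $g_{f(x)}(x)=0$.

(c) Put $y=u+v(u)e$, so that $y\le f(x)$. For $y'\in[y,f(x)]$ we have

$$0\le g_{y'}(x)\le v(y')\le v(y)=0,$$

and so $x\in\Sigma(y')$. Every $u'\in[u,f(x)]$ differs from such a $y'$ by a multiple of $e$.

(d) The set in question is the efficient set of $f$ on $L(y)$. It contains the maximizers of $f_1+\dots+f_m$ on $L(y)$, and it is connected by Theorem 1.1. □

For strongly quasiconcave criteria the sets $E(P)$ and $E^w(P)$ coincide. The next theorem needs no information about points that are not solutions.

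**Theorem 2.1** *Let all criteria of $(P)$ and $(P')$ be strongly quasiconcave, and let $\Pi$ be any compact set with $S:=X\cap\partial\Pi\ne\emptyset$. Suppose that for some open set $O\supset\partial\Pi$ we have $X\cap O=X'\cap O$ and $f=f'$ on $X\cap O$. Then $X\cap\Pi$ and $X'\cap\Pi$ are homotopy equivalent relative to $S$.*

*Proof* Shrinking $O$ if necessary, we may assume that $D$ and $D'$ are compact. By strong quasiconcavity, $\Sigma(u)$ is a single point $\sigma(u)$. The map $\sigma:R^m\to X$ is continuous, and $\sigma(f(x))=x$ for $x\in X$. Also $f(\sigma(f(z)))\ge f(z)$ for every $z\in D$.

We claim that $\sigma(u)$ is the only local maximizer of $g_u$ on $X$. Let $x\in X$ with $x\ne\sigma(u)$, and put $x_t=x+t(\sigma(u)-x)$ for $0<t<1$. By Lemma 2.2(a),

$$g_u(\sigma(f(x_t)))\ge g_u(x_t)>g_u(x).$$

The points $\sigma(f(x_t))$ belong to $X$ and tend to $x$ as $t\to0$, which proves the claim. The same holds for $(P')$. It follows that $\sigma(u)=\sigma'(u)$ whenever one of these points lies in $O$.

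Consider the statement "$\sigma(u)\in\Pi$ if and only if $\sigma'(u)\in\Pi$". If $\sigma(u)\in O$, it is true in a neighborhood of $u$. Otherwise neither point lies on $\partial\Pi$, so its truth value is again constant near $u$. It is true on $f(S)$, hence on all of $R^m$. Thus

$$\sigma^{-1}(\Pi)=\sigma'^{-1}(\Pi)=:M.$$

Consequently $\varphi=\sigma'\circ f$ maps $X\cap\Pi$ into $X'\cap\Pi$, and $\psi=\sigma\circ f'$ maps $X'\cap\Pi$ into $X\cap\Pi$. Both maps fix $S$. For $x\in X\cap\Pi$, Lemma 2.2(c) shows that $\sigma'$ equals $\varphi(x)$ on the segment $[f(x),f'(\varphi(x))]$. This segment therefore lies in $M$, and

$$(x,t)\mapsto\sigma\big((1-t)f(x)+tf'(\varphi(x))\big)$$

is a homotopy in $X\cap\Pi$, relative to $S$, from the identity to $\psi\circ\varphi$. The composition $\varphi\circ\psi$ is treated symmetrically. □

Strong quasiconcavity cannot be replaced by strict quasiconcavity in this theorem.

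*Example 2.1* Let $D=\{x\in R^2: x_1\ge1,\ 0\le x_2\le x_1\}$ and $0<|c|<1$. Put $f_2(x)=-x_2/x_1$, and let $f_1(x)$ be the unique $t\in[0,1]$ with

$$x_2=tx_1+ct(1-t).$$

The right-hand side is strictly increasing in $t$. Hence $\{f_1\ge t\}$ and $\{f_1>t\}$ are cut out of $D$ by a closed half-plane and its interior, and $f_1$ is continuous and strictly quasiconcave.

The criterion $f_2$ is maximal exactly on the ray $x_2=0$, where $f=(0,0)$. The criterion $f_1$ is maximal exactly on the ray $x_2=x_1$, where $f=(1,-1)$. On a level line $f_1=t\in(0,1)$ we have

$$f_2=-t-ct(1-t)/x_1.$$

For $c>0$ this is strictly increasing in $x_1$, and $E(P)=E^w(P)$ is the union of the two rays. For $c<0$ it is strictly decreasing in $x_1$, and both solution sets consist of the two rays and the segment $\{1\}\times[0,1]$.

The problems with $c=\pm1/2$ thus have the same solutions and the same objective values in the region $x_1>1$. The difference of their criteria even tends to zero at infinity. Nevertheless, one solution set is connected and the other is not.

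## 3 A model of the solution set

We return to strictly quasiconcave criteria. In this section $\Pi$ is a compact convex set with nonempty interior, and the trace $S$ is nonempty. As explained after Lemma 2.1, we assume that $D$ is compact. Write $E=E(P)$ and $A=X\cap\Pi$, and let $Z$ be the closure of $S$. In both cases $E\cap\partial\Pi\subset Z$, and in the weak case $Z=S$.

Put $w(u)=\max_{z\in Z}g_u(z)$. Like $v$, this function is continuous and nonincreasing, and $w(u+te)=w(u)-t$. Consider the closed set

$$C=\{u: w(u)=v(u)\}=\{u:\Sigma(u)\cap Z\ne\emptyset\}.$$

For $u\notin C$, the nonempty connected set $E\cap\Sigma(u)$ misses $\partial\Pi$. Hence $R^m\setminus C$ is the disjoint union of

$$U=\{u\notin C: E\cap\Sigma(u)\subset\operatorname{int}\Pi\},\qquad V=\{u\notin C: E\cap\Sigma(u)\cap\Pi=\emptyset\}.$$

Let $C_0=C$ in the weak case, and $C_0=f(S)+Re$ in the efficient case. The model is

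$$M=C_0\cup U.$$

All these sets are invariant under translation by multiples of $e$.

**Lemma 3.1**

(a) *$U$ and $V$ are open. If $u\in U$ and $w(u)<c\le v(u)$, then $E\cap L(u+ce)\subset\operatorname{int}\Pi$.*

(b) *If $w(y)<0$ and $x\in L(y)$, then the segment $[y,f(x)]$ misses $C$.*

(c) *$f(S)\subset C_0\subset C$. For $u\in C_0$, the set $\Sigma(u)$ is contained in $X$ and meets $S$. If $x\in X$ and $f(x)\in C$, then $f(x)\in C_0$.*

(d) *$f(A)\subset M$. In the weak case, $M=\{u:\Sigma(u)\cap\Pi\ne\emptyset\}$.*

*Proof* (a) Let $w(u)<c\le v(u)$. The set $E\cap L(u+ce)$ is connected, misses $\partial\Pi$ and contains $E\cap\Sigma(u)$. It therefore lies on the same side of $\partial\Pi$ as $E\cap\Sigma(u)$. If $c<v(u)$, then $\Sigma(u')\subset L(u+ce)$ for all $u'$ near $u$. This proves openness.

(b) For $y\le y'\le f(x)$ we have $w(y')\le w(y)<0\le g_{y'}(x)\le v(y')$.

(c) The weak case follows from Lemma 2.2(b). In the efficient case, note that for $x\in E$ we have $\Sigma(f(x))=f^{-1}(f(x))\subset E$. If this set meets $Z$, then it meets $E\cap\partial\Pi=S$. All the assertions follow.

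(d) In the weak case, for $u\notin C$, the convex set $\Sigma(u)\subset X$ misses $\partial\Pi$. So it lies in $\operatorname{int}\Pi$ if $u\in U$, and outside $\Pi$ if $u\in V$. This gives the formula for $M$. In either case a point $x\in A$ belongs to $X\cap\Sigma(f(x))\cap\Pi$, so $f(x)\notin V$. By (c), $f(x)\in M$. □

By (a), each component of $R^m\setminus C$ lies entirely in $U$ or entirely in $V$. The next lemma shows that one can decide which by looking only near the trace.

**Lemma 3.2**

(a) *The closure of every component of $R^m\setminus C$ meets $C_0$.*

(b) *Let $u^0\in C_0$ and let $O\supset S$ be open. For all $u\notin C$ sufficiently close to $u^0$, we have $u\in V$ if and only if some point of $O\cap\partial\Pi$ is both locally efficient on $D\cap\Pi$ and a local maximizer of $g_u$ on $D\cap\Pi$.*

*Proof* (a) A component $\Omega$ is open and invariant under translation by multiples of $e$. The set $X_\Omega=\{x\in X: f(x)\in\Omega\}$ is open in $X$ and misses $S$.

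It is also nonempty. Indeed, take $u\in\Omega$ and $x\in E\cap\Sigma(u)$, and put $y=u+v(u)e\in\Omega$. Since $w(y)<0$, Lemma 3.1(b) gives $f(x)\in\Omega$.

By Theorem 1.1, $X$ is connected, so $X_\Omega$ is not closed in $X$. Thus there is $x\in X$ with $f(x)\in\partial\Omega\subset C$. By Lemma 3.1(c), $f(x)\in C_0$.

(b) Let $\widehat\Sigma(u)$ be the set of maximizers of $g_u$ on $D\cap\Pi$. Let $Q(u)$ consist of those points of $\widehat\Sigma(u)$ that are efficient for $f$ on $D\cap\Pi$. It is nonempty by Lemma 2.2(d), applied on $D\cap\Pi$. By Lemmas 2.1 and 2.2(a), $Q(u)$ is exactly the set of points with the two local properties in the statement. We first show that, for every $u\notin C$,

$$u\in V\iff Q(u)\cap\partial\Pi\ne\emptyset.\tag{3.1}$$

Let $u\in V$. By the same two lemmas, a point of $Q(u)\cap\operatorname{int}\Pi$ would belong to $E\cap\Sigma(u)$, which is impossible. Hence $Q(u)\subset\partial\Pi$.

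Let $u\in U$ and $x\in Q(u)$. Then $\widehat\Sigma(u)=\Sigma(u)\cap\Pi$. Choose $\bar x\in E$ with $f(\bar x)\ge f(x)$. We have $\bar x\in E\cap\Sigma(u)\subset\operatorname{int}\Pi$, and efficiency of $x$ on $D\cap\Pi$ forces $f(\bar x)=f(x)$. Therefore $x\in E\cap\Sigma(u)\subset\operatorname{int}\Pi$. This proves (3.1).

Finally, Lemma 3.1(c) gives $\widehat\Sigma(u^0)=\Sigma(u^0)\cap\Pi\subset X$. Thus $\widehat\Sigma(u^0)$ misses the compact set $\partial\Pi\setminus O$. By upper semicontinuity, so does $\widehat\Sigma(u)$ for $u$ near $u^0$. For such $u$ we have $Q(u)\cap\partial\Pi\subset O$, and (b) follows from (3.1). □

**Proposition 3.1** *Under* (H), *we have $M=M'$.*

*Proof* By Lemma 2.2(a), $u\in C$ if and only if some point of $Z$ is a local maximizer of $g_u$ on $D$. Since the problems agree near $Z$, we get $C=C'$ and $C_0=C_0'$.

Let $\Omega$ be a component of $R^m\setminus C$. By Lemma 3.2(a), there is $u\in\Omega$ so close to a point of $C_0$ that the test in Lemma 3.2(b) is valid for both problems. This test involves only the data in $O$. Hence $\Omega\subset V$ if and only if $\Omega\subset V'$, and therefore $U=U'$. □

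In particular, $M$ does not depend on the ball used to make $D$ compact.

To pass from $M$ back to the solutions in the efficient case, we need a continuous way of improving an outcome to an efficient one. Maps onto the efficient frontier are a familiar tool in contractibility results (Peleg 1972; Benoist 2001, 2003), and the iteration below is a variant of the bargaining procedure of Raiffa (1953). Put $F=f(E)$ and $Y=\{y:v(y)>0\}$. The set $Y$ is open and disjoint from $F$.

**Lemma 3.3** *There is a continuous map $r:Y\cup F\to F$ such that $r(y)\ge y$ for all $y$, and $r(y)=y$ on $F$.*

*Proof* For $L(y)\ne\emptyset$ let

$$d_i(y)=\max\{f_i(x):x\in L(y)\}-y_i,\qquad d=(d_1,\dots,d_m).$$

Each $d_i$ is nonnegative and upper semicontinuous, and it vanishes on $F$. For $y\in Y$, Lemma 2.2(a) gives

$$d_i(y)=\sup\{f_i(x)-y_i: x\in D,\ f(x)>y\}.$$

Hence $d_i$ is positive and continuous on $Y$.

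Let $\theta_i(y)$ be obtained from $y$ by adding $d_i(y)/2$ to the $i$th coordinate. By the last formula, $\theta_i$ maps $Y$ continuously into $Y$. It halves $d_i$ and does not increase any other $d_j$. Put $\theta=\theta_m\circ\dots\circ\theta_1$ and $y^k=\theta^k(y)$. Then

$$y^k\le f(x)\le y^k+2^{-k}d(y)\qquad\text{for all }x\in L(y^k).\tag{3.2}$$

The compact sets $L(y^k)$ are nonempty and decreasing. Thus $y^k\le y^l\le y^k+2^{-k}d(y)$ for $l\ge k$. So $y^k$ converges, locally uniformly on $Y$, to a point $r(y)\ge y$. The set $L(r(y))=\bigcap_kL(y^k)$ is nonempty, and by (3.2) $f$ equals $r(y)$ on it. This means that $r(y)\in F$.

Define $r(y)=y$ on $F$. We have $0\le r(y)-y\le d(y)$ on $Y\cup F$. Since $d$ is upper semicontinuous and vanishes on $F$, the map $r$ is also continuous at the points of $F$. □

**Lemma 3.4** *There are Kakutani maps $\Gamma:M\rightrightarrows A$ and $\Lambda:A\times[0,1]\rightrightarrows A$ such that:*

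(a) *$x\in\Lambda(x,0)$ and $\Lambda(x,1)=\Gamma(f(x))$ for $x\in A$;*

(b) *$x\in\Lambda(x,t)$ for $x\in S$ and all $t$;*

(c) *$[u,f(x)]\subset M$ whenever $u\in M$ and $x\in\Gamma(u)$.*

*Proof* In the weak case put $\Gamma(u)=\Sigma(u)\cap\Pi$ and $\Lambda(x,t)=\Gamma(f(x))$. The assertions follow from Lemmas 2.2(b), 2.2(c) and 3.1(d).

In the efficient case let

$$y_t(u)=u+\Big(v(u)-\frac t2\,\big(v(u)-w(u)\big)\Big)e\qquad(u\in M,\ 0\le t\le1).$$

If $u\in C_0$, then $y_t(u)=u+v(u)e\in f(S)$. If $u\in U$ and $t>0$, then $y_t(u)\in Y$. If $x\in A$, then $y_0(f(x))=f(x)\in F$. We can therefore define

$$\Gamma(u)=L\big(r(y_1(u))\big)\cap\Pi,\qquad\Lambda(x,t)=L\big(r(y_t(f(x)))\big)\cap\Pi.$$

These maps have closed graphs and compact convex values in $\Pi$. The values lie in $E$, because $r$ takes values in $F$.

The values are also nonempty. For $u\in C_0$, the set $L(r(y_t(u)))$ meets $S$. For $u\in U$ and $t>0$, it is a nonempty subset of $E\cap L(y_t(u))$, which lies in $\operatorname{int}\Pi$ by Lemma 3.1(a). Lastly, $x\in\Lambda(x,0)$. So both maps are Kakutani maps and (a) holds. For $x\in S$ we have $y_t(f(x))=f(x)$, which gives (b).

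To prove (c), let $x\in\Gamma(u)$. If $u\in C_0$, then $f(x)-u$ is a multiple of $e$, and there is nothing to prove. If $u\in U$, then $y=y_1(u)$ satisfies $y\in U$, $w(y)<0$ and $x\in L(y)$. By Lemma 3.1(b), the segment $[y,f(x)]$ misses $C$, so it lies in $U$. Translating its points by multiples of $e$, we obtain $[u,f(x)]\subset U$. □

## 4 Rigidity of the solution sets

We first recall some standard facts about a Kakutani map $\Gamma:T\rightrightarrows A$ (see Górniewicz 1999). It sends connected sets to connected sets, so it induces a map between the sets of components.

Let $p$ and $q$ be the projections of $\operatorname{gph}\Gamma$ to $T$ and $A$. The map $p$ is a closed surjection of metric spaces with compact convex fibers. By the Vietoris–Begle theorem (Spanier 1966, Theorem 6.9.15), such a map induces an isomorphism in Čech cohomology. Put $\Gamma^*=(p^*)^{-1}q^*$. For a continuous map $k$ into $T$ and a continuous selection $s$ of $\Gamma$, the definition gives

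$$(\Gamma\circ k)^*=k^*\Gamma^*,\qquad\Gamma^*=s^*.\tag{4.1}$$

In particular, a Kakutani map on $T\times[0,1]$ induces the same homomorphism at both ends.

**Theorem 4.1** *Let $\Pi$ be a compact convex set with nonempty interior, and let the trace of $X$ be nonempty. Then $f:X\cap\Pi\to M$ induces a bijection between the sets of components and an isomorphism in Čech cohomology.*

*Proof* By Lemma 3.4(a), $\Gamma(f(x))$ lies in the component of $x$ in $A$. By Lemma 3.4(c), $f(\Gamma(u))$ lies in the component of $u$ in $M$. This proves the first assertion.

Lemma 3.4(a) and (4.1) give $f^*\Gamma^*=\mathrm{id}$. By Lemma 3.4(c), the maps $f\circ q$ and $p$ from $\operatorname{gph}\Gamma$ to $M$ are homotopic. Hence $\Gamma^*f^*=\mathrm{id}$. □

To obtain homotopy equivalences we use a relative form of the approximation theorem of Cellina (1969), with its proof. Recall that a locally contractible set $N\subset R^n$ is an absolute neighborhood extensor (Hu 1965). This means that a continuous map into $N$ from a closed subset of a metric space extends to a neighborhood of that subset.

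**Lemma 4.1** *Let $\Gamma:T\rightrightarrows R^n$ be a Kakutani map with graph $G$ and projection $p:G\to T$. Let $s_0$ be a continuous selection of $\Gamma$ over a closed set $T_0\subset T$, with graph $G_0$. Let $N\subset R^n$ be locally contractible.*

(a) *Every continuous $h:G\to N$ is homotopic relative to $G_0$ to $k\circ p$, for some continuous $k:T\to N$.*

(b) *If $k_0,k_1:T\to N$ are continuous and $k_0\circ p$, $k_1\circ p$ are homotopic relative to $G_0$, then $k_0$, $k_1$ are homotopic relative to $T_0$.*

*Proof* Let $W$ be an open neighborhood of $G$ in $T\times R^n$. We construct a continuous extension $s:T\to R^n$ of $s_0$ such that

$$\{t\}\times\operatorname{conv}(\Gamma(t)\cup\{s(t)\})\subset W\qquad(t\in T).\tag{4.2}$$

Each $\tau\in T$ has an open neighborhood $T_\tau$ such that $\Gamma(T_\tau)\subset K_\tau$ and $T_\tau\times K_\tau\subset W$ for some open convex set $K_\tau$. Take a partition of unity $(\lambda_j)$ subordinate to a locally finite star refinement of the cover $(T_\tau)$. Choose a point $t_j$ in the $j$th member of the refinement and a point $z_j\in\Gamma(t_j)$, and put $s_1=\sum_j\lambda_jz_j$. For every $t$ there is $\tau$ with $t\in T_\tau$ and $\Gamma(t)\cup\{s_1(t)\}\subset K_\tau$. So $s_1$ satisfies (4.2).

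Extend $s_0$ continuously to $T$. The set of those $t$ for which

$$\{t\}\times\operatorname{conv}(\Gamma(t)\cup\{s_0(t),s_1(t)\})\subset W$$

is open and contains $T_0$. Let $\mu:T\to[0,1]$ be continuous, equal to $1$ on $T_0$ and to $0$ outside this set. Then $s=\mu s_0+(1-\mu)s_1$ is as required.

(a) The set $G$ is closed in $T\times R^n$, so $h$ extends to some $W$. Put $k(t)=h(t,s(t))$. By (4.2), the formula $h(t,(1-\alpha)z+\alpha s(t))$, for $(t,z)\in G$ and $0\le\alpha\le1$, defines the required homotopy.

(b) Extend the given homotopy on $G\times[0,1]$ by the value $k_i(t)$ at $(t,z,i)$, for $i=0,1$ and all $(t,z)\in T\times R^n$. Then extend it to a neighborhood of this closed set. The neighborhood contains $W\times[0,1]$ for some open $W\supset G$. Evaluating the extension at $(t,s(t),\alpha)$ gives the required homotopy. □

**Lemma 4.2** *Let $S\subset A\cap A'$ be closed in both sets $A,A'\subset R^n$. Suppose that there are Kakutani maps $\Phi:A\rightrightarrows A'$, $\Psi:A'\rightrightarrows A$ and $H:\operatorname{gph}\Phi\times[0,1]\rightrightarrows A$ with*

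$$x\in H(x,x',0),\quad H(x,x',1)=\Psi(x')\qquad\big((x,x')\in\operatorname{gph}\Phi\big),\tag{4.3}$$

$$x\in\Phi(x),\quad x\in H(x,x,t)\qquad(x\in S,\ 0\le t\le1).\tag{4.4}$$

*Suppose that the same holds, for a Kakutani map $H'$, with the roles of $(A,\Phi)$ and $(A',\Psi)$ exchanged. Then $A$ and $A'$ are equivalent relative to $S$.*

*Proof* By symmetry it suffices to examine the composition of $\Phi$ followed by $\Psi$.

By (4.3), $\Psi(\Phi(x))$ lies in the component of $x$. With (4.4), this gives (E1).

Let $p,q$ be the projections of $\operatorname{gph}\Phi$. From (4.1) and (4.3) we get $p^*=q^*\Psi^*$, that is, $\Phi^*\Psi^*=\mathrm{id}$. By (4.1) and (4.4), $\Phi^*$ commutes with restriction to $S$. This gives (E2).

Now let $A$ and $A'$ be locally contractible. Lemma 4.1(a) yields a continuous $\varphi:A\to A'$ fixing $S$ such that the maps $(x,x')\mapsto x'$ and $(x,x')\mapsto\varphi(x)$ on $\operatorname{gph}\Phi$ are homotopic relative to the diagonal of $S$. Obtain $\psi:A'\to A$ from $\Psi$ in the same way. Put

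$$G_2=\{(x,x',x''): x'\in\Phi(x),\ x''\in\Psi(x')\},\qquad S_2=\{(x,x,x):x\in S\}.$$

As maps from $G_2$ to $A$, the expressions $\psi(\varphi(x))$, $\psi(x')$ and $x''$ are homotopic relative to $S_2$.

Regard $H$ as a Kakutani map on $G_2\times[0,1]$. Over the closed set $(G_2\times\{0,1\})\cup(S_2\times[0,1])$ it has a continuous selection, equal to $x$ at $t=0$, to $x''$ at $t=1$, and to $x$ on $S_2\times[0,1]$. Apply Lemma 4.1(a), taking for $h$ the projection of the graph to $A$. It extends this selection to a continuous map $G_2\times[0,1]\to A$. Hence $x''$ is homotopic to $x$ relative to $S_2$.

So $\psi(\varphi(x))$ and $x$ are homotopic on $G_2$ relative to $S_2$. Since $G_2$ is the graph of $\Psi\circ q$, two applications of Lemma 4.1(b) show that $\psi\circ\varphi$ is homotopic to the identity of $A$ relative to $S$. This gives (E3). □

**Theorem 4.2** *Let $\Pi$ be a compact convex set with nonempty interior. Suppose that $X\cap\partial\Pi=X'\cap\partial\Pi=S\ne\emptyset$, and that $(P)$ and $(P')$ agree on an open set containing the closure of $S$. Then $X\cap\Pi$ and $X'\cap\Pi$ are equivalent relative to $S$.*

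*Proof* We may assume that $D$ and $D'$ are compact. By Proposition 3.1, $M=M'$. Using Lemma 3.4 for both problems, we can therefore define

$$\Phi=\Gamma'\circ f:A\rightrightarrows A',\qquad\Psi=\Gamma\circ f':A'\rightrightarrows A.$$

For $x'\in\Phi(x)$, Lemma 3.4(c) applied to $(P')$ gives $[f(x),f'(x')]\subset M$. Put

$$H(x,x',t)=\begin{cases}\Lambda(x,2t),&0\le t\le\frac12,\\[2pt] \Gamma\big((2-2t)f(x)+(2t-1)f'(x')\big),&\frac12\le t\le1.\end{cases}$$

By Lemma 3.4(a), this is a well-defined Kakutani map satisfying (4.3). For $x\in S$ we have $f(x)=f'(x)$, so (4.4) follows from Lemma 3.4(a) and (b) for the two problems. Define $H'$ symmetrically and apply Lemma 4.2. □

We can now answer the question of the introduction.

**Theorem 4.3** *Let $X$ be unbounded. Suppose that $X\setminus K=X'\setminus K$ for some compact set $K$, and that the two problems agree on an open set containing the closure of $X\setminus K$. Then $X$ and $X'$ are equivalent relative to $X\setminus\operatorname{int}\Pi$, for every closed ball $\Pi$ with $K\subset\operatorname{int}\Pi$ whose boundary meets $X$.*

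*In particular, if $X$ is unbounded and the problems agree outside a compact set, then $\chi(X)=\chi(X')$, and two sufficiently distant solutions lie in one component of $X$ if and only if they lie in one component of $X'$.*

*Proof* Condition (H) holds for $\Pi$. Take the maps from the proof of Theorem 4.2. For $x\in X\setminus\Pi=X'\setminus\Pi$, extend them by

$$\Phi(x)=\Psi(x)=H(x,x,t)=H'(x,x,t)=\{x\}.$$

By (4.4), each extension is the union of two upper semicontinuous maps defined on closed sets. One is the original map, and the other is the map with value $\{x\}$ over $X\setminus\operatorname{int}\Pi$ or its diagonal. Hence the extensions are Kakutani maps. They satisfy the assumptions of Lemma 4.2 for $X$, $X'$ and $X\setminus\operatorname{int}\Pi$.

For the last assertion, let $K$ be a closed ball whose interior contains the given compact set. Lemma 2.1 shows that $X\setminus K=X'\setminus K$. A suitable $\Pi$ exists because $X$ is unbounded. □

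By Theorem 1.2, the unboundedness assumption is automatic when $X$ is disconnected. So a disconnected solution set cannot be made connected by any change of the data on a bounded set within the class of problems $(P)$.

One cannot replace homotopy equivalence by homeomorphism. On $D=R^2_+$, the criteria

$$f'(x)=(x_1,\ 2-2x_1-x_2),\qquad f(x)=(x_1,\ \min\{-x_1,\ 2-2x_1-x_2\})$$

agree where $x_1+x_2>2$. The set $E(P')$ is the ray $x_2=0$, whereas $E(P)$ is the union of this ray and the triangle $\{x\in D:x_1+x_2\le2\}$.

## 5 An application

For a bicriteria LFVO problem with a closed, disconnected efficient set, Hoa et al. (2007, Proposition 4.1) bound the number of components by the number of unbounded pseudo-faces of $D$. The next result shows, for every $m$ and without closedness, that a bounded part of the polyhedron has no influence on the homotopy type of an unbounded solution set.

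**Proposition 5.1** *Consider two LFVO problems with the same criteria whose feasible polyhedra coincide outside a bounded set. If $X$ is unbounded, in particular if it is disconnected, then $X$ and $X'$ are homotopy equivalent by maps and homotopies that fix all solutions outside some ball.*

*Proof* By the Tarski–Seidenberg theorem, $X$ and $X'$ are semialgebraic. They are therefore locally contractible (Bochnak et al. 1998, Sect. 9.3). Apply Theorem 4.3 and (E3). □

The first of our two examples shows how the components are read off from the trace.

*Example 5.1* Take the problem in Example 4.2 of Hoa et al. (2007):

$$D=\{x\in R^2_+:x_1+x_2\ge1\},\qquad f_1(x)=\frac{x_1+1}{2x_1+x_2},\qquad f_2(x)=\frac{-x_1-2}{x_1+x_2}.$$

Let $X=E(P)$ and $\Pi=[-\rho,\rho]^2$ with $\rho>2$. Near $\partial\Pi$, the set $X$ consists of pieces of the lines $x_2=0$, $x_2=2$ and $x_1=0$. The trace consists of $z^1=(\rho,0)$, $z^2=(\rho,2)$ and $z^3=(0,\rho)$.

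Put $\tau(u)=u_1-u_2$. On the three lines, $\tau(f(x))$ equals $\frac32+\frac5{2x_1}$, $\frac32$ and $\frac3{x_2}$, respectively. Its values at the trace are

$$\tau_1=\tfrac32+\tfrac5{2\rho}\ >\ \tau_2=\tfrac32\ >\ \tau_3=\tfrac3\rho.$$

No $z^j$ is a local maximizer of a single criterion, so $C=C_0$ is the union of the three lines $\tau(u)=\tau_j$. Near $z^1$ and near $z^3$, the value of $\tau\circ f$ increases as one moves along $X$ into $\Pi$. This assigns each of the four components of $R^2\setminus C$ to $U$ or to $V$, and we obtain

$$M=\{u:\tau_3\le\tau(u)\le\tau_2\}\cup\{u:\tau(u)\ge\tau_1\}.$$

By Theorem 4.1, $X\cap\Pi$ has two components, one containing $z^2$ and $z^3$ and the other containing $z^1$. We did not use the point $(0,2)$, where two of the branches actually meet.

The second example shows that the theorems also recover topology which is not carried by the trace itself.

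*Example 5.2* Let $\Delta\subset(-1,1)^3$ be a tetrahedron with vertices $a^1,\dots,a^4$, and let $\gamma\subset\operatorname{int}\Delta$ be a smooth knot. Choose a smooth $h:R^3\to[0,1]$ that equals $\operatorname{dist}(\cdot,\gamma)^2$ near $\gamma$ and is positive off $\gamma$. On $\Delta\times[0,1]$ consider

$$\varphi_i(p,q)=-\|p-a^i\|^2-\delta\,(q-h(p))^2\qquad(i=1,\dots,4),$$

where $\delta>0$ and $\delta\|\nabla^2h\|<1$ on $\Delta$. The Hessians of these functions are negative definite. A convex combination $\sum_i\lambda_i\varphi_i$ is maximized at $(a,h(a))$, where $a=\sum_i\lambda_ia^i$. Hence the solution set is the graph of $h$ over $\Delta$.

The map $(p,q)\mapsto(p/q,1/q)$ sends $\Delta\times(0,1]$ onto a polyhedron $D\subset R^4$ and sends segments onto segments. It therefore turns the $\varphi_i$ into strongly quasiconcave criteria on $D$. By Lemma 2.1, their solution set $X$ is the image of the graph of $h$ over $\Delta\setminus\gamma$.

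For $\Pi=[-\rho,\rho]^4$ with $\rho$ large, $X\cap\Pi$ is homeomorphic to $\{p\in\Delta:h(p)\ge1/\rho\}$, and the trace corresponds to $\{h=1/\rho\}$. So the trace is a torus for every knot, while the fundamental group of $X\cap\Pi$ is the group of $\gamma$. For the trefoil this group is nonabelian, and thus it is not generated by loops in the trace. By Theorem 2.1, the objective values of the solutions near the torus nevertheless determine it.

In the weak case the trace is closed, so the closure in (H) is immaterial. We do not know whether, in the efficient case, agreement on a neighborhood of the trace itself suffices for Theorem 4.2.
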